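# THE OPTIMAL EXPONENT OF INEXACT SUBGRADIENT METHODS FOR QUASI-CONVEX PROBLEMS WITH ROUND SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unconstrained quasi-convex minimization when each normalized quasi-subgradient carries adversarial noise of norm at most $R<1$. Known efficiency estimates stall at a tolerance of order $Rd$, where $d$ is the size of the search region. We assume that the initial sublevel set lies within distance $d$ of the starting point, and that a ball of radius $\rho$ rolls inside every sublevel set above a target level. We prove that the target can then be reached for every $R<1$, and that the optimal dimension-free number of noisy quasi-subgradients is
$$(d/\rho)^{\pi/\arccos R},$$
up to logarithmic factors and constants depending on $R$. The method attaining this bound also compares function values, a number of times that is polynomial in $d/\rho$ and independent of the dimension. The lower bound holds in sufficiently high dimension, even for convex objectives and randomized methods with exact function values. For $R\le 1/100$ we also give a method without comparisons, whose exponent tends to $2$ as $R\to0$.

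**Keywords** quasi-convex optimization, subgradient method, noise, finite convergence, oracle complexity.

## 1 Introduction

A subgradient method for a quasi-convex function needs only a unit normal to the current sublevel set. Kiwiel [10] showed that, with exact normals, it reaches a sublevel set containing a ball of radius $\rho$ in $O((d/\rho)^2)$ iterations. Here $d$ is the size of the search region, and the bound does not depend on the dimension.

Persistent noise changes this picture. Nedić and Bertsekas [11] analyzed bounded deterministic noise for convex problems, and Hu, Yang and Sim [6] developed the quasi-convex theory. When each unit normal is perturbed by a vector of norm at most $R$, their efficiency estimate [6, Theorem 5.1] bounds the inradius of the record sublevel set after $k$ iterations by
$$Rd+\frac{(1+R)d}{\sqrt k}. \tag{1.1}$$
This says nothing about targets of inradius below $Rd$. Additive tolerances also appear for convex problems in the transfer theorem of Kerger et al. [8]. Gösgens and Van Parys [3] treat errors of bounded total energy.

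Noise on a unit normal is a relative error. For functions with a Lipschitz gradient, relative errors below one only change the constants in the analysis of gradient descent (see Polyak [13]). Their effect on accelerated methods is studied in [2, 16]. Recently, Vasin and Gasnikov [17] used potential theory to show that any fixed relative error rules out the rate $O(1/k^2)$ for a class of gradient methods on convex quadratics. These analyses measure progress by objective values. They do not yield a geometric estimate like (1.1), which is unchanged when the objective is composed with a strictly increasing function.

In this paper we ask what noise costs in the geometric setting, for the best possible method. We consider
$$\min_{x\in\mathbb R^n} f(x), \tag{1.2}$$
where $f$ is quasi-convex. If the sublevel sets have corners, no dimension-free method avoids a tolerance of order $Rd$ (Example 4.1). We therefore assume that a ball of radius $\rho$ rolls inside each sublevel set above the target level, and that the initial sublevel set is bounded by $d$. Put
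$$\Lambda:=\frac d\rho,\qquad \kappa:=\frac{\pi}{\arccos R}.$$
With constants $C,c>0$ depending only on $R$, we prove the following.

- For every $R<1$, the target is reached with $C(\Lambda\ln^5\Lambda)^\kappa$ noisy quasi-subgradients and $C\Lambda^C$ comparisons of function values (Theorem 3.1).
- In sufficiently high dimension, about $c(\Lambda/\sqrt{\ln\Lambda})^\kappa$ noisy quasi-subgradients are necessary. This holds even with randomization and any dimension-free number of exact function values (Theorem 4.1).
- For $0<R\le1/100$, the target is reached with $C\Lambda^{2+O(1/\ln(1/R))}$ noisy quasi-subgradients and no function values (Theorem 5.1).

Thus the noise no longer appears as a tolerance, but it changes the exponent. The exponent is $2$ for $R=0$, $3$ for $R=1/2$ and $4$ for $R=1/\sqrt2$, and it tends to infinity as $R\to1$. Comparisons cannot simply be used to remove the noise, because the cost of recovering a normal from them grows with $n$.

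The main difficulty is that the unobserved parts of many normals may add up coherently. Our method repeatedly replaces an average of earlier cuts by a single supporting hyperplane with the same slope on the explored subspace. The unobserved part of the new cut is again only a fraction of about $R$ of its norm. The averaging weights follow a power law of index $\gamma$, and the process is stable when $\cos\pi\gamma>R$. The stability proof and the lower bound rest on the same inequality, applied with complementary parameters.

Several ingredients are classical. That inequality is a case of the argument of Helson and Szegő [5], and the vectors in the lower bound are a finite section of Babenko's conditional basis [1]. Aggregation of cuts comes from bundle methods [9]. Gradient directions are estimated from comparisons in [7, 19], and comparison methods for smooth convex problems are developed in [14]. The lower bound also uses the chain construction [12], smoothing by infimal convolution [4] and random rotations [18].

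Section 2 gives the assumptions and two basic lemmas. Section 3 presents the method and proves its finite convergence. Section 4 proves the lower bound, and Section 5 treats methods without comparisons.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $B(x,r)$ for the closed Euclidean ball, $P_V$ for the projection onto a closed convex set or subspace $V$, and $X^*$ for the solution set of (1.2). Following [6], let
$$S_f(x)=\{y:f(y)<f(x)\},\qquad \bar S_f(x)=\{y:f(y)\le f(x)\},$$
$$\bar\partial^*f(x)=\{g:\langle g,y-x\rangle\le0\ \ \forall y\in S_f(x)\}.$$
The letters $C$ and $c$ denote positive constants that depend only on $R$ and may change from line to line.

### 2.2 Round sublevel sets

Fix a level $\bar f$ such that the *target* $T:=\{x:f(x)\le\bar f\}$ is nonempty. The starting point is the origin, and we suppose $0\notin T$.

**Assumption 1.** *$\bar S_f(0)\subset B(0,d)$.*

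**Assumption 2.** *For every $x\notin T$ there is a unit vector $u(x)$ such that*
$$B(x-\rho u(x),\rho)\subset\bar S_f(x)\subset\{y:\langle u(x),y-x\rangle\le0\}. \tag{2.1}$$

We take $\Lambda=d/\rho\ge3$ throughout. By Blaschke's rolling theorem [15, Section 3.2], Assumption 2 holds if $f$ is $C^2$ with compact sublevel sets, and outside $T$ its gradient is nonzero and its level surfaces have principal curvatures at most $1/\rho$.

An interior point $y$ of the ball in (2.1) cannot have $f(y)=f(x)$, since that would violate (2.1) at $y$. Hence $\bar\partial^*f(x)$ is the ray generated by $u(x)$, and $u(x)$ is the normalized quasi-subgradient.

**Lemma 2.1.** *Let Assumption 2 hold and $x,y\notin T$.*

(i) *If $f(y)\le f(x)$, then $\langle u(x),x-y\rangle\ge\frac\rho2\|u(x)-u(y)\|^2$.*

(ii) *$\|u(x)-u(y)\|^2\le2\|x-y\|/\rho$.*

(iii) *If $\|v\|^2\le2\rho\langle u(x),v\rangle$, then $f(x-v)\le f(x)$.*

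*Proof.* In (i), the point $y-\rho u(y)+\rho u(x)$ lies in $\bar S_f(y)\subset\bar S_f(x)$. Inserting it in the half-space of (2.1) gives the claim. Part (ii) follows from (i) by symmetry. The hypothesis of (iii) says that $x-v$ lies in the ball of (2.1). ■

### 2.3 Inexact quasi-subgradient methods

**Assumption 3.** *A call to the oracle at $x\notin T$ returns $\tilde g=u(x)+r$, where $\|r\|\le R<1$.*

This is the noise model of [6] with zero error level $\epsilon$. The vector $r$ may depend on $f$ and on the whole history. Put $\omega:=\sqrt{1-R^2}$ and $\hat g:=\tilde g/\|\tilde g\|$. The line spanned by $\tilde g$ passes within $R$ of $u(x)$, and $\langle u(x),\tilde g\rangle>0$, so $\langle u(x),\hat g\rangle\ge\omega$. The *scaled normal* of the call is
$$\nu:=\frac{u(x)}{\langle u(x),\hat g\rangle},\qquad 1\le\|\nu\|\le\frac1\omega. \tag{2.2}$$

A *comparison* tells whether $f(x)\le f(y)$. A method knows $R$, $d$ and $\rho$, but need not know $\bar f$. It *visits* the points that it generates, and it *succeeds* when it visits a point of $T$.

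One extra comparison per point maintains a record point, which is returned when the budget runs out or an instruction cannot be executed. It therefore suffices to bound the work done before success. In Sections 3 and 5, all statements refer to that part of the run, so every visited point lies outside $T$.

### 2.4 An inequality for binomial series

For $0\le a\le1$, write $(1-z)^{-a}=\sum_{s\ge0}\beta_s(a)z^s$. Then
$$0\le\beta_s(a)=\prod_{i=1}^s\Big(1-\frac{1-a}i\Big)\le(s+1)^{a-1}.$$
Consequently, for $0\le a<1/2$,
$$\sum_{s\ge0}\beta_s(a)^2\le\frac2{1-2a},\qquad \sum_{s<K}\beta_s(1-a)^2\le\frac{K^{1-2a}}{1-2a}. \tag{2.3}$$

**Lemma 2.2** (cf. [5]). *Let $0\le a<1/2$ and $\lambda_1,\dots,\lambda_m\in\mathbb R$. For $i\ge1$, put $F_i=\sum_{j\le\min\{i,m\}}\beta_{i-j}(a)\lambda_j$. Then*
$$\sum_{i>m}F_i^2\le\tan^2(\pi a)\sum_{i\le m}F_i^2 .$$

*Proof.* On the unit circle let $\lambda(z)=\sum_j\lambda_jz^j$, $F=(1-z)^{-a}\lambda$ and $G=(1-\bar z)^{-a}\lambda$. Both functions are in $L^2$. The Fourier coefficients of $F$ are the $F_i$, and $G$ has no frequency above $m$.

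Since $|\arg(1-z)|\le\pi/2$, we have $F=e^{\mathrm i\varphi}G$ with $|\varphi|\le\pi a$. For such $\varphi$, $|e^{\mathrm i\varphi}-\cos\pi a|\le\sin\pi a$. Hence
$$\sum_{i>m}F_i^2\le\|F-\cos(\pi a)G\|_{L^2}^2\le\sin^2(\pi a)\sum_{i\ge1}F_i^2 ,$$
which is equivalent to the claim. ■

## 3 Finite convergence for every noise level below one

Assumptions 1–3 hold throughout this section.

### 3.1 Searching a subspace by comparisons

The next three lemmas provide the operations that the method performs inside a known subspace $V$. Their cost depends on $\dim V$ but not on $n$.

**Lemma 3.1.** *Let $x\notin T$ and $\sigma,\xi\in(0,1]$.*

(i) *If $e,v$ are unit vectors and $\langle u(x),e\rangle\ge\sigma$, then $\langle u(x),v\rangle/\langle u(x),e\rangle$ can be computed within $\xi$ by $O(\ln(2/(\sigma\xi)))$ comparisons.*

(ii) *If $q=\dim V\ge1$, then $O(q\ln(2q/(\sigma\xi)))$ comparisons produce a unit vector $\hat u\in V$. Whenever $\|P_Vu(x)\|\ge\sigma$, it is within $\xi$ of $P_Vu(x)/\|P_Vu(x)\|$.*

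*Proof.* Write $u=u(x)$ and let $\eta>0$. If $f(x-\eta b)\le f(x)$, then $\langle u,b\rangle\ge0$. Otherwise $\langle u,b\rangle<\eta\|b\|^2/(2\rho)$ by Lemma 2.1(iii). So, for any vector $b$ and tolerance $\varepsilon>0$, one comparison certifies either $\langle u,b\rangle\ge0$ or $\langle u,b\rangle<\varepsilon$.

(i) The ratio $s^*$ lies in $[-1/\sigma,1/\sigma]$. Testing $b=v-se$ with $\varepsilon=\sigma\xi/2$ certifies either $s^*\ge s$ or $s^*<s+\xi/2$. Apply bisection.

(ii) Scan an orthonormal basis of $V$ and its negatives, with $\varepsilon=\sigma/(2\sqrt q)$. Replace the incumbent $e$ by $e'$ when the test certifies $\langle u,e'-e\rangle\ge0$. If $\|P_Vu\|\ge\sigma$, the final incumbent has $\langle u,e\rangle\ge\sigma/(2\sqrt q)$.

The vector $P_Vu/\langle u,e\rangle$ has coordinate $1$ along $e$. Compute its other coordinates within $\xi/(2\sqrt q)$ by (i), and normalize. ■

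In particular, taking $e=\hat g$ in (i), we can measure $\langle\nu,v\rangle$ to any accuracy, for any scaled normal $\nu$ and any given $v$.

**Lemma 3.2.** *Let $x\in V\cap\bar S_f(0)$ and $\zeta\in(0,1)$. With a number of comparisons polynomial in $\dim V$, $\Lambda$ and $1/\zeta$, one can find $x'\in V$ with $f(x')\le f(x)$ and $\|P_Vu(x')\|\le\zeta$.*

*Proof.* If $V=\{0\}$, take $x'=x$. Otherwise put $\sigma=\zeta^2/(9\Lambda)$, $s=\rho\sigma$ and $J=\lfloor8d^2/s^2\rfloor+1$. Starting at $z_0=x$, let $z_{t+1}=z_t-s\hat u_t$, where $\hat u_t$ is given by Lemma 3.1(ii) at $z_t$ with $\xi=s/(8d)$. Let $x'$ be the best of $z_0,\dots,z_J$.

Suppose that $\|P_Vu(z_t)\|\ge\sigma$, and let $v_t=P_Vu(z_t)/\|P_Vu(z_t)\|$. Lemma 2.1(iii) gives
$$V\cap B(z_t-sv_t,s)\subset\bar S_f(z_t). \tag{3.1}$$
In particular, $f(z_{t+1})\le f(z_t)$.

Assume that this happens for all $t\le J$, and put $z^\circ=z_J-sv_J$. By (3.1) at index $J$, the point $z^\circ+sv_t$ lies in $\bar S_f(z_t)$. Thus $\langle v_t,z_t-z^\circ\rangle\ge s$, and $\langle\hat u_t,z_t-z^\circ\rangle\ge3s/4$ because $\|z_t-z^\circ\|\le2d$. Each step then decreases $\|z_t-z^\circ\|^2$ by at least $s^2/2$, which contradicts the choice of $J$.

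Hence there is a first iterate $z$ with $\|P_Vu(z)\|<\sigma$, and it lies in $\bar S_f(0)$. Lemma 2.1(i) gives $\frac\rho2\|u(z)-u(x')\|^2\le\langle u(z),z-x'\rangle\le2d\sigma$. Therefore $\|P_Vu(x')\|\le\sigma+2\sqrt{\Lambda\sigma}\le\zeta$. ■

**Lemma 3.3.** *Let $w\in V\cap\bar S_f(0)$, and suppose that $V$ contains a reply of the oracle at $w$. Put $S=\bar S_f(w)$, and let $\hat\psi\in V$ and $\zeta\in(0,1)$ be given. With one call, made at $x$, one can find $x\in V\setminus S$, $y\in V\cap S$ and $0\le\lambda\le C\Lambda\|\hat\psi\|$ such that*
$$\|\lambda P_V\nu-\hat\psi\|\le\zeta/2,\qquad \|x-y\|\le\rho,\qquad \lambda\|\nu\|\,\|x-y\|\le\zeta d,$$
*where $\nu$ is the scaled normal of that call. For fixed $R$, the number of comparisons is polynomial in $\dim V$, $\Lambda$, $1/\zeta$ and $\|\hat\psi\|$.*

*Proof.* Let $\hat g$ be the normalized reply at $w$, and let $z^\circ=w-\rho\omega\hat g\in V$. Since $\|u(w)-\omega\hat g\|\le R$, we have $B(z^\circ,(1-R)\rho)\subset S$. Every $x\in V\setminus S$ with $\|x\|\le2d$ therefore satisfies $\langle u(x),x-z^\circ\rangle\ge(1-R)\rho$, and so
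$$\|P_Vu(x)\|\ge\sigma:=\frac{1-R}{3\Lambda}.$$

Write $\hat\psi=\|\hat\psi\|h$ with a unit vector $h\in V$, and put $\xi=\zeta\sigma\omega/(6+6\|\hat\psi\|)$. Starting from $z=w$, repeat the following steps.

1. By bisection on $[z,z+3dh]$, find $y\in S$ and $x\notin S$ with $\|x-y\|\le\rho\sigma^2\xi^2/512$.
2. By Lemma 3.1(ii), find $\hat u$ within $\xi/16$ of $v:=P_Vu(x)/\|P_Vu(x)\|$.
3. Stop if $\Delta:=\|\hat u-h\|\le\xi/2$. Otherwise set $z=y-\frac{\rho\sigma}2(\hat u-h)$.

Suppose that $\Delta>\xi/2$. Since $\langle\hat u,\hat u-h\rangle=\Delta^2/2$, we have $\langle u(x),\hat u-h\rangle\ge3\sigma\Delta^2/8$. Lemma 2.1(ii) gives $\|u(x)-u(y)\|\le\sigma\xi/16\le\sigma\Delta/8$. Hence $\langle u(y),\hat u-h\rangle\ge\sigma\Delta^2/4$, and the new $z$ lies in $S$ by Lemma 2.1(iii).

Each repetition increases $\langle h,z\rangle$ by at least $\rho\sigma\xi^2/16$. So the loop stops after $O(\Lambda/(\sigma\xi^2))$ repetitions, and then $\|v-h\|\le\xi$.

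Now call the oracle at $x$. By Lemma 3.1(i), compute a number $b$ within $\xi\sigma$ of $\|P_V\nu\|\ge\sigma$, and set $\lambda=\|\hat\psi\|/b$. Then $\lambda\le2\|\hat\psi\|/\sigma$ and $\|\lambda P_V\nu-\hat\psi\|\le3\xi\|\hat\psi\|\le\zeta/2$. The other two bounds follow from $\|x-y\|\le\xi\rho$ and (2.2). ■

### 3.2 The method

Set
$$\delta=\frac1{\ln\Lambda},\quad \gamma=\frac{\arccos(R+2\delta)}\pi,\quad \tau=\frac{\rho\delta^2}6,\quad K_0=\lceil\Lambda^{\kappa+1}\rceil,\quad \zeta=\frac1{K_0}.$$
By enlarging $d$, we may assume that $\Lambda$ exceeds any given constant depending on $R$. In particular,
$$2\delta\le\min\{\omega,(1-R)/2\},\qquad \zeta d\le\omega\tau/8,\qquad 1-2\gamma\ge\delta,\qquad 1/\gamma\le\kappa+C\delta. \tag{3.2}$$
Define weights by $1-(1-z)^\gamma=\sum_{s\ge1}p_sz^s$. They are positive, and
$$1-p_1-\dots-p_s=\beta_s(1-\gamma)\ge0. \tag{3.3}$$

The method builds subspaces $V_k$, points $w_k\in V_k$ and affine functions $\ell_k$. Each $\ell_k$ is stored as a nonnegative combination of at most two *cuts* $\langle\nu,\cdot-x\rangle$, where $\nu$ is the scaled normal of a call at $x$. The vectors $\nu$ are not known, but their projections onto known subspaces can be measured by Lemma 3.1(i).

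**Cut renewal method**

Start with $V_0=\{0\}$ and $w_0=0$. Round $k=1,2,\dots$ has three steps.

*Step 1 (new cuts).* Apply Lemma 3.2 in $V_{k-1}$, from $w_{k-1}$, to obtain $w'$. Call the oracle at $w'$, obtaining $\hat g'$ and the scaled normal $\nu'$. Apply Lemma 3.2 in $V_{k-1}+\mathbb R\hat g'$, from $w'$, to obtain $w_k$. Call the oracle at $w_k$, obtaining $\hat g''$ and $\nu''$. Put
$$\bar\ell_k=\sum_{j<k}p_{k-j}\ell_j,\qquad \ell=\bar\ell_k+\langle\nu',\cdot-w'\rangle+\langle\nu'',\cdot-w_k\rangle,\qquad \psi=\nabla\ell .$$
Let $W_1=V_{k-1}+\mathbb R\hat g'+\mathbb R\hat g''$ and $y_0=w_k$.

*Step 2 (renewal).* For $i=1,2,\dots$, perform the following pass.

- Measure $\hat\psi\in W_i$ within $\zeta/2$ of $P_{W_i}\psi$.
- Apply Lemma 3.3 to $W_i$, $w_k$ and $\hat\psi$, obtaining $x_i,y_i,\lambda_i,\nu_i$. Put $\ell^i=\lambda_i\langle\nu_i,\cdot-x_i\rangle$.
- Measure $t_i:=\langle\nu_i,x_i-y_{i-1}\rangle$ within $\tau$. If the result is at most $2\tau$, or if $\lambda_i\le1$, set $m=i$ and go to Step 3.
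- Otherwise call the oracle at $y_i$, and let $W_{i+1}$ be the span of $W_i$ and the reply.

*Step 3 (storage).* Set $V_k=W_m$ and $m_k=m$. If $m=1$, let $\ell_k=\ell^1$. Otherwise put $\Sigma_i=\lambda_i+\dots+\lambda_{m-1}$, choose $i<m$ maximizing $\Sigma_i/\lambda_i$, and let
$$\ell_k=(1-\lambda_i^{-1})\,\ell^m+\lambda_i^{-1}\ell^i. \tag{3.4}$$

Round $k$ makes $2m_k+1$ calls. The second term of (3.4) ensures that a long round makes correspondingly large progress.

### 3.3 Efficiency estimate

Write
$$\psi_k=\nabla\ell_k,\qquad \bar\psi_k=\nabla\bar\ell_k,\qquad P_k=P_{V_k},\qquad Q_k=P_k-P_{k-1},\qquad S_k=\bar S_f(w_k).$$
The sets $S_k$ decrease and lie in $B(0,d)$. By (2.1), $\ell_k\le0$ on $S_k$. We first estimate the progress made in one round.

**Lemma 3.4.** *Let $H_k=13\Lambda\delta^{-2}(\|\bar\psi_k\|+2/\omega)$. In round $k$, at most $H_k$ passes fail the stopping test. If the round is completed, then*
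$$\ell_k(0)\ge\bar\ell_k(0)+\frac{\tau m_k}{4(1+\ln H_k)}. \tag{3.5}$$

*Proof.* By induction, $\bar\ell_k(0)\ge0$. Lemma 3.2 and (3.2) give
$$\ell(0)\ge\bar\ell_k(0)-2\zeta d/\omega\ge\bar\ell_k(0)-\tau/4. \tag{3.6}$$
Also $\langle u(w')-u(w_k),\hat g'\rangle\ge\omega-\zeta\ge\omega/2$. Put $D_i=-\ell(y_i)$. Since $y_i\in S_k$, Lemma 2.1(i) and (2.2) yield
$$D_i\ge\frac\rho2\big(\|u(w')-u(y_i)\|^2+\|u(w_k)-u(y_i)\|^2\big)\ge\frac{\rho\omega^2}{16}\ge\frac{3\tau}2. \tag{3.7}$$

By construction,
$$\|P_{W_i}(\lambda_i\nu_i-\psi)\|\le\zeta. \tag{3.8}$$
So on $W_i\cap B(0,d)$, the function $\ell^i-\ell$ is within $\zeta d$ of the constant $G_i:=\ell^i(0)-\ell(0)$. We have $\ell^i(y_i)\ge-\zeta d$ and $\ell^i(y_{i-1})=-\lambda_it_i$. Evaluating at these two points gives
$$G_i\ge D_i-2\zeta d,\qquad D_{i-1}\ge G_i+\lambda_it_i-\zeta d. \tag{3.9}$$
A pass that fails the stopping test has $\lambda_i>1$ and $t_i>\tau$. For such a pass,
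$$D_{i-1}\ge D_i+\lambda_i\tau/2. \tag{3.10}$$
By (3.6), $D_0\le\tau/4+(\|\bar\psi_k\|+2/\omega)d$. Hence the $\lambda_i$ of these passes sum to at most $H_k$. This proves the first assertion.

Suppose now that the round is completed, and put $\Sigma_m=0$. From (3.7), (3.9) and (3.10),
$$G_m\ge\tau,\qquad G_i\ge\tau+\frac\tau2\Sigma_{i+1}\quad(i<m).$$
If $m=1$, then (3.5) follows from (3.6). If $m>1$, we use $\lambda_i/\Sigma_i\le\ln(\Sigma_i/\Sigma_{i+1})$ for $i\le m-2$ to get
$$\sum_{i<m}\frac{\lambda_i}{\Sigma_i}\le1+\ln\frac{\Sigma_1}{\lambda_{m-1}}\le1+\ln H_k .$$
The index chosen in Step 3 thus has $\Sigma_i/\lambda_i\ge(m-1)/(1+\ln H_k)$. By (3.4),
$$\ell_k(0)-\ell(0)\ge\tau+\frac{\tau\,\Sigma_{i+1}}{2\lambda_i}=\frac\tau2\Big(1+\frac{\Sigma_i}{\lambda_i}\Big).$$
Together with (3.6), this proves (3.5). ■

The next lemma shows that the noise does not accumulate.

**Lemma 3.5.** *If $K\le K_0$ rounds are completed, then*
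$$E:=\Big(\sum_{k\le K}\|\psi_k\|^2\Big)^{1/2}\le C\delta^{-3/2}\sqrt K .$$

*Proof.* We claim that each round satisfies
$$\|P_{k-1}(\psi_k-\bar\psi_k)\|\le3\zeta/\omega, \tag{3.11}$$
$$\|Q_k\psi_k\|\le\|Q_k\bar\psi_k\|+4/\omega, \tag{3.12}$$
$$\|(I-P_k)\psi_k\|\le(R+\delta)\|\psi_k\|+2/\omega. \tag{3.13}$$

The vector $\psi_k$ is a convex combination of vectors $\lambda_i\nu_i$, and $\|P_{k-1}(\nu'+\nu'')\|\le2\zeta/\omega$. So (3.11) follows from (3.8).

By Step 3, $\psi_k=\theta\lambda_m\nu_m+b$ with $0\le\theta\le1$ and $\|b\|\le1/\omega$. Since $V_k=W_m$, (3.8) gives $\|Q_k\lambda_m\nu_m\|\le\|Q_k\bar\psi_k\|+2/\omega+\zeta$. This proves (3.12).

If $\lambda_m\le1$, then $\|\psi_k\|\le2/\omega$ and (3.13) is immediate. Otherwise $t_m\le3\tau=\rho\delta^2/2$, so Lemma 2.1(i) gives $\|u(x_m)-u(y_{m-1})\|\le\delta$. The space $V_k$ contains a reply at $y_{m-1}$. Hence $\|(I-P_k)\nu_m\|\le(R+\delta)\|\nu_m\|$, and (3.13) follows.

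Now fix $i\le K$, and put
$$\xi_k=\|Q_i\psi_k\|,\qquad \mu_k=\xi_k-\sum_{j<k}p_{k-j}\xi_j\qquad(1\le k\le K).$$
Inverting the convolution gives $\xi_k=\sum_{j\le k}\beta_{k-j}(\gamma)\mu_j$. By (3.12), $\mu_i\le4/\omega$. By (3.11), $\mu_k\le3\zeta/\omega$ for $k>i$. Since $K\zeta\le1$, the positive parts of $\mu_i,\dots,\mu_K$ sum to at most $7/\omega$.

Let $F$ be the sequence of Lemma 2.2 formed from $\mu_1,\dots,\mu_{i-1}$ with $a=\gamma$. Then $F_k=\xi_k$ for $k<i$, and
$$0\le\xi_k\le F_k+\sum_{j=i}^k\beta_{k-j}(\gamma)\max\{\mu_j,0\}\qquad(k\ge i).$$
Lemma 2.2, (2.3) and (3.2) now give
$$\Big(\sum_{k=i}^K\|Q_i\psi_k\|^2\Big)^{1/2}\le\tan(\pi\gamma)\Big(\sum_{k<i}\|Q_i\psi_k\|^2\Big)^{1/2}+C\delta^{-1/2}. \tag{3.14}$$

Put $A_1^2=\sum_{k\le K}\|P_k\psi_k\|^2$ and $A_2^2=\sum_{k\le K}\|(I-P_k)\psi_k\|^2$, so that $E^2=A_1^2+A_2^2$. Taking the Euclidean norm of (3.14) over $i$ yields $A_1\le\tan(\pi\gamma)A_2+C\sqrt{K/\delta}$. With (3.13), we obtain
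$$\cos(\pi\gamma)\,E\le A_2+C\sqrt{K/\delta}\le(R+\delta)E+C\sqrt{K/\delta}.$$
The lemma follows because $\cos\pi\gamma=R+2\delta$. ■

**Theorem 3.1.** *Let Assumptions 1–3 hold. In every dimension and for every choice of the noise, the cut renewal method visits a point of $T$ after at most*
$$C\,(\Lambda\ln^5\Lambda)^{\pi/\arccos R}$$
*calls and at most $C\Lambda^C$ comparisons.*

*Proof.* Suppose that $K\le K_0$ rounds are completed without success, and let $M=m_1+\dots+m_K\ge K$. By (3.3),
$$L:=\sum_{k\le K}(\ell_k-\bar\ell_k)=\sum_{k\le K}\beta_{K-k}(1-\gamma)\,\ell_k .$$
Thus $L(w_K)\le0$. The Cauchy–Schwarz inequality, (2.3) and Lemma 3.5 give
$$L(0)\le d\,\|\nabla L\|\le Cd\,\delta^{-2}K^{1-\gamma}\le Cd\,\delta^{-2}M^{1-\gamma}.$$

For $k\le K+1$ we have $\|\bar\psi_k\|\le E$, and so
$$H_k\le C\Lambda\delta^{-7/2}\sqrt{K+1}. \tag{3.15}$$
In particular, $1+\ln H_k\le C/\delta$. Summing (3.5) gives $L(0)\ge c\rho\delta^3M$. Hence $M^\gamma\le C\Lambda\ln^5\Lambda$, and by (3.2),
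$$K\le M\le C(\Lambda\ln^5\Lambda)^\kappa .$$

For large $\Lambda$, the right side is less than $K_0$. So the method succeeds before it completes round $K_0$. The completed rounds use at most $3M$ calls. By Lemma 3.4 and (3.15), the round in which success occurs uses at most $C(\Lambda\ln^5\Lambda)^{1+\kappa/2}$ calls. This is within the stated bound because $\kappa\ge2$.

Finally, the dimensions of the subspaces, the norms $\|\hat\psi\|$, the number and coefficients of the stored cuts, and $1/\zeta$ are all at most $C\Lambda^C$. Lemmas 3.1–3.3 then bound the number of comparisons. ■

## 4 A matching lower bound

We now show that no method has a smaller exponent. By scaling, take $\rho=1$ and $d=\Lambda$. In this section put $\delta=1/\sqrt{\ln\Lambda}$, and define $a\in[0,1/2)$ by
$$\sin\pi a=R\sqrt{1-\delta^2}.$$
Then $1/\kappa\le1/2-a\le1/\kappa+C\delta^2$.

Let $1\le m\le\min\{n,\Lambda^\kappa\}$, and let $e_1,\dots,e_n$ be the standard basis. With $\Gamma^2=\sum_{s\ge0}\beta_s(a)^2$, define
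$$b_j=\frac1\Gamma\sum_{i=j}^m\beta_{i-j}(a)e_i\quad(1\le j\le m),\qquad z=2\Gamma\sum_{i=1}^m\beta_{m-i}(1-a)e_i,\qquad D=\frac{\|z\|}\delta .$$
We have $\|b_j\|\le1$. Also $\langle b_j,z\rangle=2$, since the convolution of $\beta(a)$ and $\beta(1-a)$ is identically one. By (2.3),
$$2\le D\le C\delta^{-1}m^{1/2-a}\le C\delta^{-1}m^{1/\kappa}.$$
Hence, for a suitable $c>0$,
$$m\le c\,(\Lambda/\sqrt{\ln\Lambda})^\kappa\quad\Longrightarrow\quad D+3/2\le\Lambda. \tag{4.1}$$

Consider the convex Lipschitz functions
$$\phi(y)=\max\Big\{0,\ \|y\|-D,\ \max_{j\le m}4^{-j}\big(2-\langle b_j,y\rangle\big)\Big\},\qquad f(x)=\min_{y\in B(x,1)}\phi(y). \tag{4.2}$$

**Lemma 4.1.** *Let $m$ satisfy the hypothesis of (4.1). Then $f$ satisfies Assumptions 1 and 2 with $T=X^*$. Moreover, let $0\le k<m$, and suppose that*
$$\Big(\sum_{i=k+1}^m\langle e_i,x\rangle^2\Big)^{1/2}\le\frac{\|x\|}{20\Lambda}. \tag{4.3}$$
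*Then $x\notin X^*$, and $u(x)$ lies within $R$ of $\operatorname{span}\{x,e_1,\dots,e_{k+1}\}$.*

*Proof.* We have $\min f=\phi(z)=0$ and $f(0)\le1/2$. So $\bar S_f(0)\subset B(0,D+3/2)$, which gives Assumption 1.

Let $f(x)>0$, and let $y$ attain the minimum in (4.2). Since $y$ is not a global minimizer of $\phi$, the vector $u:=x-y$ has norm one and is a positive multiple of a subgradient of $\phi$ at $y$. As $\bar S_f(x)=\bar S_\phi(y)+B(0,1)$, (2.1) holds with $u(x)=u$. Furthermore,
$$u=\mu y-\psi,\qquad \psi=\sum_j\lambda_jb_j, \tag{4.4}$$
where $\mu,\lambda_j\ge0$ vanish unless the corresponding term of $\phi$ is active at $y$.

Now assume (4.3). If $\|x\|>2D+1$, then $\|y\|>2D$. In this case $f(x)>0$, only the term $\|y\|-D$ is active, and $u$ is parallel to $x$.

Suppose that $\|x\|\le2D+1\le2\Lambda$. For $j>k$ we have $|\langle b_j,x\rangle|\le0.1$, and so $|\langle b_j,y\rangle|\le1.1$. The term of index $k+1$ is therefore at least $0.9\cdot4^{-k-1}$, while every later term is at most $3.1\cdot4^{-k-2}$. Hence $f(x)>0$ and $\lambda_j=0$ for $j>k+1$. Lemma 2.2 gives
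$$\operatorname{dist}\big(\psi,\operatorname{span}\{e_1,\dots,e_{k+1}\}\big)\le\sin(\pi a)\|\psi\|. \tag{4.5}$$

Each active index has $\langle b_j,y\rangle<2=\langle b_j,z\rangle$. If $\mu>0$, then $\|y\|\ge D$, and so $\langle\psi,y\rangle\le\langle\psi,z\rangle\le\delta\|\psi\|\|y\|$. Whether or not $\mu$ vanishes, we obtain
$$1=\|\mu y-\psi\|^2\ge(1-\delta^2)\|\psi\|^2 .$$
The right side of (4.5) is thus at most $R$. The proof is completed by rewriting (4.4) as $(1+\mu)u=\mu x-\psi$. ■

**Theorem 4.1.** *Let $0\le R<1$, $\Lambda\ge3$ and*
$$N+1\le c\,\big(\Lambda/\sqrt{\ln\Lambda}\big)^{\pi/\arccos R}.$$
*Consider a randomized method in $\mathbb R^n$ that makes at most $M$ visits, receives the exact objective value at each visit, and calls the oracle during at most $N$ of them. There are a convex objective satisfying Assumptions 1 and 2 with $T=X^*$, and an oracle satisfying Assumption 3, for which the method succeeds with probability at most*
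$$1600\,\Lambda^2(N+1)M/n .$$

*Proof.* We may assume that this bound is less than one. Take $m=N+1$ in (4.2), and present the function $x\mapsto f(O^\top x)$, where $O$ is a uniformly random orthogonal matrix. Fix the random choices of the method.

Let $x_t$ be the $t$-th visited point, let $\hat x_t=O^\top x_t$, and let $k_t$ be the number of calls during the first $t$ visits. Put
$$F_t=\operatorname{span}\{\hat x_1,\dots,\hat x_t,e_1,\dots,e_{k_t}\}.$$
Consider first the run in which a call at $x_t$ is always answered by $OP_{F_t}u(\hat x_t)$, with the convention $u=0$ on $X^*$.

We reveal $O$ gradually, so that after visit $t$ its restriction to $F_t$ is known. The revealed data determine all answers so far, and hence $x_{t+1}$. Conditionally on them, $O$ is uniform among the orthogonal extensions of that restriction.

Therefore the component of $\hat x_{t+1}$ orthogonal to $F_t$, if nonzero, has a uniformly distributed direction in $F_t^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\xi_{t+1}$ onto $F_t^\perp$. Images of the vectors $e_k$ are generated with separate randomness. By induction,
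$$\hat x_t\in\operatorname{span}\{e_1,\dots,e_{k_{t-1}}\}+Z,\qquad Z:=\operatorname{span}\{\xi_1,\dots,\xi_M\}. \tag{4.6}$$

Let $P$ be the projection onto the first $m$ coordinates. The subspace $Z$ is uniformly distributed, so the squared Frobenius norm of $PP_Z$ has expectation $mM/n$. By Markov's inequality, with probability at least $1-1600\Lambda^2mM/n$,
$$\|Pv\|\le\|v\|/(40\Lambda)\qquad\text{for all }v\in Z .$$
On this event, let $v\in Z$ be the second summand of $\hat x_t$ in (4.6). Then $\|\hat x_t\|\ge\|(I-P)v\|\ge\|v\|/2$, so $\hat x_t$ satisfies (4.3) with $k=k_{t-1}$. By Lemma 4.1, no visited point is optimal and every answer has noise at most $R$.

The actual oracle gives the above answer when its noise is at most $R$, and the exact normal otherwise. On the same event, the two runs coincide. Averaging over the random choices of the method shows that some fixed $O$ has the stated property. ■

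Theorems 3.1 and 4.1 together determine the exponent.

**Corollary 4.1.** *Fix $R\in[0,1)$. Consider methods that succeed with probability at least $1/2$ under Assumptions 1–3 in every dimension, and whose numbers of calls and function evaluations are bounded in terms of $\Lambda$ and $R$ alone. The least possible number of calls is $\Lambda^{\pi/\arccos R+o(1)}$ as $\Lambda\to\infty$.*

The following example shows that Assumption 2 cannot be replaced by the requirement that $T$ contain a ball of radius $\rho$.

**Example 4.1.** Let $0<R<1$ and
$$f(x)=\max\{0,\ |\langle e_1,x\rangle|+R(1-\langle e_2,x\rangle),\ \|x\|-3\}.$$
Assumption 1 holds with $d=4$, and $X^*$ contains $B(2e_2,Rd/8)$. At every nonoptimal $x$, one of $e_1-Re_2$, $-e_1-Re_2$ and $x$ is a nonzero quasi-subgradient. After normalization, it is within $R$ of $\operatorname{span}\{x,e_1\}$.

So in the proof of Theorem 4.1 the oracle never needs to reveal $e_2$. Since every optimal point has $\langle e_2,x\rangle\ge\|x\|/3>0$, a method with $M$ visits succeeds with probability $O(M/n)$ on a random rotation of $f$. Without roundness, the term $Rd$ in (1.1) is therefore of the right order for all dimension-free methods.

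## 5 Finite convergence without comparisons

For small noise, the target can be reached from the replies of the oracle alone. We apply the iteration of [6] recursively, with cuts that are deep enough to outweigh the noise. Call $y$ a *$\sigma$-cut point for $x$* if
$$\langle u(y),x-y\rangle\ge\sigma\qquad\text{and}\qquad\|x-y\|\le4\sigma .$$

**Theorem 5.1.** *Let Assumptions 1–3 hold with $0<R\le1/100$. There is a deterministic method that uses no function values or comparisons and visits a point of $T$ after at most $C\Lambda^{\kappa'}$ calls, where*
$$\kappa'=2+\frac{2\ln8}{\ln(1/(8R))}.$$

*Proof.* Put $\sigma_j=(8R)^{-j}\rho/32$. We construct, by induction on $j$, a procedure that finds a $\sigma_j$-cut point for any given $x$ with at most $N_j$ calls.

For $j=0$, call the oracle at $x$ and take $y=x-\rho\tilde g/16$. By Lemma 2.1(ii), $\langle u(y),\tilde g\rangle\ge1-(1+R)/16-R\ge1/2$. So $y$ is a $\sigma_0$-cut point.

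For the inductive step, put $\sigma=\sigma_j$, $r=\sigma/(4R)=2\sigma_{j+1}$ and $X=B(x,r)$. Starting at $z_0=x$, perform $J=\lfloor R^{-2}\rfloor$ iterations
$$z_{t+1}=P_X\big(z_t-\tfrac\sigma4\tilde g_t\big),$$
where $\tilde g_t$ is the reply at a $\sigma$-cut point $y_t$ for $z_t$.

Suppose that some $w\in X$ has $f(w)\le f(y_t)$ for all $t<J$. Then $\langle\tilde g_t,z_t-w\rangle\ge\sigma-2rR=\sigma/2$, and each iteration decreases $\|z_t-w\|^2$ by at least $\sigma^2/8$. This is impossible because $J\sigma^2/8>r^2$. Hence the best of the points $y_t$ satisfies
$$\bar S_f(y_t)\cap X=\emptyset. \tag{5.1}$$

Since we do not know which point this is, we pull each $y_t$ towards $x$ as follows. At the current point $y$, abandon the attempt if $y\in X$. Otherwise call the oracle at $y$, and put $h=(x-y)/\|x-y\|$ and $\Delta=\|\hat g-h\|$. Stop if $\Delta\le1/2$. If $\Delta>1/2$, replace $y$ by $y^+=y-s(\hat g-h)$, where $s=\rho/64$.

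We have $\|\hat g-u(y)\|\le2R$. So when $\Delta>1/2$, we get $\langle u(y),\hat g-h\rangle\ge\Delta^2/4$, and $f(y^+)\le f(y)$ by Lemma 2.1(iii). Moreover,
$$\|x-y^+\|^2=\|x-y\|^2-s\Delta^2\big(\|x-y\|-s\big),$$
so the distance to $x$ decreases by at least $s/16$. That distance is initially at most $r+4\sigma\le2r$. Each attempt therefore ends after $O(r/\rho)$ calls.

By (5.1), at least one attempt is not abandoned. It stops at a point $y$ with $r<\|x-y\|\le2r$ and $\langle u(y),h\rangle\ge1/2$. This is a $\sigma_{j+1}$-cut point for $x$.

We have shown that $N_{j+1}\le R^{-2}\big(N_j+C(8R)^{-j}\big)$, and hence $N_j\le CR^{-2j}$. Finally, for $y\notin T$ and $w\in T$ we have $\langle u(y),-y\rangle\le\langle u(y),-w\rangle\le d$. So the origin has no $\sigma_j$-cut point once $\sigma_j>d$, and the procedure for the first such $j$ must visit $T$. This index satisfies $j\le1+\ln(32\Lambda)/\ln(1/(8R))$, which gives the bound. ■

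Theorem 4.1 also applies to methods without comparisons. For $0<R\le1/100$, their optimal exponent therefore lies between $\kappa$ and $\kappa'$. We do not know whether the exponent $\kappa$ can be attained when comparisons are excluded or are counted as calls.
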